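# Pricing Tokens: Competitive Control of Linear Plants with Token Bucket Specification under Unknown Symmetric Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear-quadratic control with full state measurement over a network that imposes a token bucket traffic specification. Saved tokens help when a disturbance arrives, and we ask how well they can be spent without knowing what disturbances to expect. We analyze an event trigger for a model-based actuator whose threshold grows exponentially as the bucket drains. The disturbances are bounded, independent, symmetric and log-concave, with unknown distributions that vary arbitrarily in time. The benchmark is the best causal controller that knows all these distributions in advance and has token rate $g_0$ and bucket size $b_0$. For any token rate $g>g_0$ and any $C>g/(g-g_0)$, the long-run excess cost of the trigger over full communication is at most $C$ times that of the benchmark, plus $\varepsilon$ per step. A bucket of size $O(b_0\log(1/\varepsilon))$ suffices as $\varepsilon\to0$. No guarantee valid for all plants can lower $g/(g-g_0)$ by more than a factor of two, and the logarithmic bucket size is necessary for every plant with nonzero optimal gain. Without log-concavity, a constant factor is still attainable if $g>2g_0$, but in general not if $g<2g_0$. For controllable plants with a zero-order hold actuator, we bound the total cost at the expense of a further plant-dependent factor in the traffic.

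## 1. Introduction

A control loop that shares a network must limit its traffic. Event-triggered control communicates when the plant needs it (Heemels et al., 2012), but its traffic is hard to bound beforehand. A traffic specification (TS) provides such a bound. The token bucket TS, brought to control by Linsenmayer and Allgöwer (2018), fixes the long-run rate and the burst size and leaves the timing to the controller.

Wildhagen et al. (2019) combined this TS with rollout control. Jaumann et al. (2019) added a terminal cost that makes the bucket refill once the plant has converged. They argued that this recovers the flexibility of event-triggered control, and showed the benefit for repeated set point changes in simulations. The performance guarantees in this line of work compare with periodic control (Antunes and Heemels, 2014; Wildhagen et al., 2022; Nishida and Okano, 2026). Such a comparison does not show whether tokens are saved and spent well, because periodic control can be far from optimal when disturbances come in bursts.

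Comparisons with the optimal controller exist for known statistics. Optimal triggers have been characterized for first-order plants (Lipsa and Martins, 2011) and for certain symmetric sources with a battery constraint (Nayyar et al., 2013). Cogill et al. (2007) obtained a factor-six approximation in higher dimensions, with a price per transmission in place of a TS. Competitive control (Goel and Hassibi, 2021) needs no statistics, but has no communication constraint. We are not aware of a guarantee relative to the optimal controller under a TS when the statistics are unknown and time-varying.

In this work, we prove such a guarantee for linear plants with conditionally independent, symmetric disturbances. The benchmark has a TS with rate $g_0$ and size $b_0$. It knows the times, directions and scales of all future disturbances, though not their realizations. It may use arbitrary nonlinear coding and may signal through silence. Our trigger has a model-based actuator and a TS with rate $g$ and size $b$.

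- For bounded log-concave disturbances and $g>g_0$, its excess cost is within any factor $C>g/(g-g_0)$ of the benchmark's, up to $\varepsilon$ per step, with $b=O(b_0\log(1/\varepsilon))$. The factor does not depend on the plant or its dimension. Without log-concavity, the same holds for $g>2g_0$ and $C>2g/(g-2g_0)$.
- Over all plants, some extra rate is necessary, the first factor is optimal within a factor of two, and the rate threshold $2g_0$ in the second case cannot be lowered.
- For every plant with nonzero optimal gain, a bucket size of order $b_0\log(1/\varepsilon)$ is necessary.

Several ingredients are borrowed. Triggering on an accumulated error is known as integral-based triggering (Mousavi et al., 2015), and it is the analogue of the greedy rule for TCP acknowledgment (Dooly et al., 2001). Our rate lower bound adapts the ski-rental constructions for that problem (Seiden, 2000; see also Karlin et al., 2003). Exponential prices and staircase lower bounds come from online routing and knapsack problems (Awerbuch et al., 1993; Zhou et al., 2008), and Yang et al. (2024) study online allocation with replenished budgets. Lan et al. (2026) use a threshold that is exponential in a bucket level to acquire video frames.

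These analyses do not apply to a control loop directly. There, disturbances can cancel, a transmission can increase the later cost, and silence carries information. We handle this with two couplings, under which the benchmark must transmit or pay between any two transmissions of our trigger. A counting argument then compares the two buckets.

Section 2 describes the setup and the mechanism. Section 3 proves the guarantee and Section 4 the lower bounds. Section 5 treats zero-order hold actuators, Section 6 gives an example, and Section 7 concludes.

We write $\mathbb I_{\ge a}$ for the integers not smaller than $a$, $\|v\|_H^2:=v^THv$ and $z^+:=\max\{z,0\}$. A window is a set of consecutive time steps.

## 2. Problem Setup and Proposed Mechanism

### 2.1 Plant and Network

The plant is
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad x(0)=0\in\mathbb R^n, \tag{1}$$
with $(A,B)$ stabilizable and cost weights $Q,R>0$. Let $P$ be the stabilizing solution of the Riccati equation, $H:=R+B^TPB$ and $K:=-H^{-1}B^TPA$.

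**Assumption 1.** There is a random element $\omega$, called the *scenario*, such that, given $\omega$, the $w(k)$ are independent and each $w(k)$ has the same law as $-w(k)$.

**Assumption 2.** Given $\omega$, each $w(k)$ also has a log-concave law, possibly supported on a subspace.

Both assumptions hold for centered Gaussian noise with an arbitrary random sequence of covariances. They also hold for jumps that are uniform on $[-v_k,v_k]$ for an arbitrary sequence of vectors $v_k$. Assumption 1 alone admits any deterministic sequence with independent random signs.

We measure performance by the *loss*
$$\ell(k):=\|u(k)-Kx(k)\|_H^2,\qquad J_T:=\mathbb E\sum_{k=0}^T\ell(k). \tag{2}$$
If $w$ has finite second moments, completing the square gives, for every controller considered below,
$$V_T:=\mathbb E\Big[\sum_{k=0}^T\big(\|x(k)\|_Q^2+\|u(k)\|_R^2\big)+\|x(T+1)\|_P^2\Big]=J_T+\sum_{k=0}^T\mathbb E\|w(k)\|_P^2. \tag{3}$$
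Thus $J_T$ is the excess cost over unrestricted communication.

Let $\gamma(k)\in\{0,1\}$ indicate a transmission from sensor to actuator, with $\gamma(0)=0$. A transmission costs one token. For a rate $g\in(0,1)$ and a size $b\ge1$, the bucket level obeys
$$\beta(k+1)=\min\{\beta(k)+g-\gamma(k),\,b\},\qquad \beta(0)=b. \tag{4}$$
The TS $(g,b)$ requires $\beta(k)\ge0$ at all times. Iterating (4) shows that this is equivalent to
$$\text{every window of length } t \text{ contains at most } b+gt \text{ transmissions.} \tag{5}$$

### 2.2 Controllers and Benchmark

A *controller* consists of a sensor and an actuator that share a random seed independent of $(\omega,w)$. At time $k$, the sensor knows $w(0),\dots,w(k-1)$ from the measured states. It chooses $\gamma(k)$ and, if $\gamma(k)=1$, a packet of arbitrary content. The actuator computes $u(k)$ from the seed, the packets received up to time $k$, and their arrival times. The controller is *informed* if both ends also know $\omega$, and *uninformed* otherwise.

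For $g_0\in(0,1)$ and $b_0\in\mathbb I_{\ge1}$, let $J_T^*(g_0,b_0)$ be the infimum of $J_T$ over all informed controllers that fulfill the TS $(g_0,b_0)$. This class contains every causal periodic, event-triggered, self-triggered and rollout controller with that TS.

For $k\ge s$, define
$$e_s(k):=\sum_{j=s}^{k-1}A^{k-1-j}w(j),\qquad S_s(k):=\sum_{j=s+1}^k\|Ke_s(j)\|_H^2. \tag{6}$$
While a controller is silent after time $s$, its inputs are determined by the data at time $s$. By linearity of (1),
$$\gamma(s+1)=\dots=\gamma(k)=0\quad\Longrightarrow\quad \ell(k)=\|Ke_s(k)-y_s(k)\|_H^2, \tag{7}$$
where $y_s(\cdot)$ depends only on $w(0),\dots,w(s-1)$, the seed and, if the controller is informed, $\omega$.

**Definition 1.** Fix $(g_0,b_0)$, a bound $\bar w>0$ and a class of disturbances. An uninformed controller is *$(C,\varepsilon)$-competitive* if
$$\limsup_{T\to\infty}\frac{J_T-C\,J_T^*(g_0,b_0)}{T}\le\varepsilon$$
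for every disturbance in the class with $\|w(k)\|\le\bar w$ for all $k$.

### 2.3 Proposed Mechanism

The actuator applies $u=K\hat x$. It sets $\hat x(k)=x(k)$ when a packet arrives and otherwise propagates $\hat x(k)=(A+BK)\hat x(k-1)$, starting from $\hat x(0)=0$. If the last transmission was at time $s$, then $x(k)-\hat x(k)=e_s(k)$. Hence $S_s(k)$ is the loss accumulated by staying silent up to time $k$.

Choose $\Theta>0$ and $\lambda>1$, and assign to a token the price
$$\theta(\beta):=\Theta\lambda^{1-\beta},\qquad \sigma:=\theta(b-1)=\Theta\lambda^{2-b}. \tag{8}$$
Starting from $\tau_0=0$, the sensor proceeds as follows.

1. Set $\beta_i:=\beta(\tau_i+1)$ and $\theta_i:=\theta(\beta_i)$.
2. Transmit the state at
$$\tau_{i+1}:=\min\{k>\tau_i:\ S_{\tau_i}(k)>\theta_i,\ \ \beta(k)+g\ge1\}. \tag{9}$$
3. Increase $i$ by one and repeat.

The mechanism is uninformed and fulfills the TS $(g,b)$ by construction.

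**Remark 1.** The price (8) is the marginal value of a token under a convex terminal cost proportional to $\lambda^{-\beta}$. The terminal cost of Jaumann et al. (2019), proportional to $b^2-\beta^2$, is concave instead. The mechanism also has the refilling property sought there. If $w(k)=0$ for all $k\ge k_0$, at most one transmission occurs after $k_0$, so the bucket fills completely. The loss is then summable, and $x(k)\to0$.

## 3. Guaranteeing Performance Relative to the Informed Optimum

### 3.1 Preliminaries

Fix a horizon $T$ and replace every time larger than $T$ by $T+1$. Let $I$ be the number of transmissions of the mechanism up to time $T$, so that $\tau_{I+1}=T+1$. Set $q:=\lceil1/g\rceil$ and
$$\Delta_T:=\sum_{s=0}^T\mathbb E\big(S_s(s+q-1)-\Theta\big)^+.$$
This term accounts for running out of tokens. It is zero if $\|w(k)\|\le\bar w$ for all $k$ and
$$\Theta\ge\bar\Theta:=\bar w^2\sum_{i=1}^{q-1}\Big(\sum_{j=0}^{i-1}\|H^{1/2}KA^j\|\Big)^2. \tag{10}$$

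**Lemma 1.** The mechanism satisfies $J_T\le\mathbb E\sum_{i=0}^I\theta_i+\Delta_T$.

*Proof.* The loss at the times $\tau_i,\dots,\tau_{i+1}-1$ sums to $S_{\tau_i}(k)$ with $k=\tau_{i+1}-1$. Suppose it exceeds $\theta_i$. By (9), no token was available at time $k$, so $\beta_i+(k-\tau_i)g<1$. This implies $k\le\tau_i+q-1$ and $\theta_i>\Theta$. In all cases, the sum is therefore at most $\theta_i+(S_{\tau_i}(\tau_i+q-1)-\Theta)^+$. Summing over $i$ proves the claim. $\square$

It remains to bound the sum of the prices. We fix an informed *reference* controller and denote its transmissions and losses by $\gamma^*$ and $\ell^*$. In Lemmas 2 and 3, we also fix $\omega$ and the seed, so the $w(k)$ are independent.

For $i<I$, we say that $(\gamma^*,\ell^*)$ *covers* interval $i$ if
$$\sum_{k=\tau_i+1}^{\tau_{i+1}}\gamma^*(k)\ge1\qquad\text{or}\qquad\sum_{k=\tau_i+1}^{\tau_{i+1}}\ell^*(k)>\theta_i.$$
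If both controllers are run on the same realization, the reference can leave intervals uncovered by guessing well. The next lemma removes this possibility by changing the coupling.

We use two classical facts. Products and linear images of log-concave laws are log-concave (Prékopa, 1973). If $Z$ is symmetric and log-concave and $\mathcal C$ is closed, convex and symmetric, then (Anderson, 1955)
$$\mathbb P(Z-y\in\mathcal C)\le\mathbb P(Z\in\mathcal C)\qquad\text{for every } y. \tag{11}$$

**Lemma 2.** Suppose that Assumptions 1 and 2 hold. On an extension of the probability space of the reference, there are random times with the same joint law as $(\tau_i)$ such that, almost surely, the reference covers all their intervals $i<I$.

*Proof.* For the mechanism, consider the law of $\tau_{i+1}$ given $\tau_0,\dots,\tau_i$, with $\tau_i=s\le T$. Denote its distribution function by $F$. The given times determine $\beta_i$ and $\theta_i$. The process $S_s(\cdot)$ is nondecreasing and depends only on $w(s),w(s+1),\dots$ Hence
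$$1-F(t)\ge\mathbb P(S_s(t)\le\theta_i),\qquad s<t\le T. \tag{12}$$

Let $U_0,U_1,\dots$ be independent and uniform on $(0,1)$, independent of $w$. Let $\mathcal G_{i,s}$ be the completed $\sigma$-field generated by $w(0),\dots,w(s-1)$ and $U_0,\dots,U_{i-1}$. We construct times $\tilde\tau_i$ inductively from $\tilde\tau_0=0$, such that each event $\{\tilde\tau_1=t_1,\dots,\tilde\tau_i=s\}$ belongs to $\mathcal G_{i,s}$.

Work on such an event with $s\le T$, and let $F$ and $\theta_i$ correspond to these times. Let $\nu$ be the first $t>s$ at which the reference transmits or its loss on $(s,t]$ exceeds $\theta_i$, truncated at $T+1$. Let $G$ be the distribution function of $\nu$ given $\mathcal G_{i,s}$.

The vector $(Ke_s(k))_{s<k\le t}$ is symmetric, log-concave and independent of $\mathcal G_{i,s}$, whereas $y_s(\cdot)$ is $\mathcal G_{i,s}$-measurable. By (7), (11) and (12), for $s<t\le T$,
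$$1-G(t)\le\mathbb P\Big(\sum_{k=s+1}^t\|Ke_s(k)-y_s(k)\|_H^2\le\theta_i\ \Big|\ \mathcal G_{i,s}\Big)\le\mathbb P(S_s(t)\le\theta_i)\le1-F(t).$$
Thus $F\le G$. Define
$$W:=G(\nu-1)+U_i\big(G(\nu)-G(\nu-1)\big),\qquad\tilde\tau_{i+1}:=\min\{t:F(t)\ge W\}.$$
Given $\mathcal G_{i,s}$, the variable $W$ is uniform on $(0,1)$, so $\tilde\tau_{i+1}$ has distribution function $F$. Almost surely $F(\nu-1)\le G(\nu-1)<W$, which gives $\tilde\tau_{i+1}\ge\nu$. The interval is therefore covered whenever $\tilde\tau_{i+1}\le T$.

Finally, $\tilde\tau_{i+1}$ is a function of $\nu$, $U_i$ and $\mathcal G_{i,s}$-measurable data. The event $\tilde\tau_{i+1}=t$ forces $\nu\le t$, and for $t'\le t$ the event $\nu=t'$ is determined by $w(0),\dots,w(t-1)$. This gives the measurability required for the next step. $\square$

Without log-concavity, (11) can fail, and we use two copies of the reference instead. Split the disturbance into the blocks
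$$Z_i:=(w(\tau_i),\dots,w(\tau_{i+1}-1)),\qquad i=0,\dots,I.$$
Since $S_s$ is even in $w$, Assumption 1 yields the following property.

**(S)** Given the earlier blocks, the law of $Z_i$ depends only on $\tau_0,\dots,\tau_i$. It is invariant under $Z_i\mapsto-Z_i$, and this map preserves the length of the block.

**Lemma 3.** Suppose that Assumption 1 holds. There is a disturbance $w'$ with the same law as $w$ on $\{0,\dots,T\}$ such that each interval $i<I$ of the mechanism driven by $w$ is covered by the reference driven by $w$ or by the reference driven by $w'$.

*Proof.* We build $w'$ from blocks $\epsilon_iZ_i$. The sign $\epsilon_i\in\{-1,1\}$ will be a function of the earlier blocks and an even function of $Z_i$. By (S), the block $\epsilon_iZ_i$ has the same conditional law as $Z_i$, and this law depends only on the earlier block lengths. Hence $w'$ has the law of $w$.

Let $i<I$, so that $S_{\tau_i}(\tau_{i+1})>\theta_i$. Consider either copy of the reference, with its own past. It covers interval $i$ for at least one of the inputs $Z_i$ and $-Z_i$. Otherwise it would be silent for both, and (7) would give
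$$2S_{\tau_i}(\tau_{i+1})\le\sum_{k=\tau_i+1}^{\tau_{i+1}}\Big(\|Ke_{\tau_i}(k)-y_{\tau_i}(k)\|_H^2+\|-Ke_{\tau_i}(k)-y_{\tau_i}(k)\|_H^2\Big)\le2\theta_i.$$

Set $\epsilon_i=-1$ if one of the inputs $\pm Z_i$ would leave the interval uncovered by both copies. Set $\epsilon_i=1$ otherwise, and set $\epsilon_I=1$. This choice is even in $Z_i$. If $\epsilon_i=1$, some copy covers the interval by definition. If $\epsilon_i=-1$, the other of the two inputs makes both copies cover it, and one of the copies receives that input. $\square$

The next lemma is deterministic. It compares the two buckets.

**Lemma 4.** Let $\tau_1<\dots<\tau_I\le T$ fulfill the TS $(g,b)$, with prices $\theta_i$ as in Section 2.3. Let $\ell^*\ge0$, and let $\gamma^*$ be a sequence of nonnegative integers whose sum over every window of length $t$ is at most $b_0+g_0t$, where $g_0<g$ and $b_0\in\mathbb I_{\ge1}$. If $(\gamma^*,\ell^*)$ covers all intervals $i<I$, then
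$$\sum_{i=0}^I\theta_i\le\lambda^{b_0+1}\Big(\frac{g}{g-g_0}\sum_{k=0}^T\ell^*(k)+\sigma(1+b+gT)\Big).$$

*Proof.* Let $d_i:=b-\beta_i$ and $r:=g_0/g$. Then $\theta_i=\sigma\lambda^{d_i-1}$, $d_0=0$ and, by (4),
$$d_{i+1}=\max\{d_i+1-g(\tau_{i+1}-\tau_i),\ 1-g\}<d_i+1. \tag{13}$$
Call $i<I$ *paid* if $\gamma^*$ vanishes on $(\tau_i,\tau_{i+1}]$. By the covering property, $\sum_{i\text{ paid}}\theta_i\le\sum_k\ell^*(k)$. We claim that, for every $h\ge1$,
$$(1-r)\,\#\{i\le I:d_i>h+b_0+1\}\le\#\{i\text{ paid}:d_i>h\}. \tag{14}$$

It suffices to prove this within each maximal run of consecutive indices with $d_i>h$. Let $a\ge1$ be the first index of the run, so that $d_a<h+1$. Suppose the run contains indices with $d_i>h+b_0+1$. Let $j$ be the last of them and $m:=j-a$. By (13), none of $a,\dots,a+b_0$ is such an index, so there are at most $m-b_0$ of them.

Within the run, the maximum in (13) is attained by its first argument. Therefore
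$$g(\tau_j-\tau_a)=m-(d_j-d_a)<m-b_0.$$
The sum of $\gamma^*$ over $(\tau_a,\tau_j]$ is thus at most $b_0+r(m-b_0)$. Among the $m$ indices $a,\dots,j-1$, at least $(1-r)(m-b_0)$ are paid. This proves (14).

With $\psi(h):=\sigma\lambda^{h+b_0}$, we have
$$\theta_i=\psi(d_i-b_0-1)\le\psi(1)+\int_1^\infty\mathbf 1\{d_i>h+b_0+1\}\,\psi'(h)\,dh.$$
Summing over $i$ and using (14) gives
$$\sum_{i=0}^I\theta_i\le(I+1)\psi(1)+\frac1{1-r}\sum_{i\text{ paid}}\psi(d_i).$$
Since $\psi(d_i)=\lambda^{b_0+1}\theta_i$, $\psi(1)=\lambda^{b_0+1}\sigma$ and $I\le b+gT$, the lemma follows. $\square$

### 3.2 Performance Guarantee

**Theorem 1.** Suppose that Assumption 1 holds. Set $\mu=1$ if Assumption 2 holds as well, and $\mu=2$ otherwise. Then, for all $T$, all $b_0\in\mathbb I_{\ge1}$ and all $g_0\in(0,g/\mu)$, the mechanism satisfies
$$J_T\le\lambda^{\mu b_0+1}\Big(\frac{\mu g}{g-\mu g_0}\,J_T^*(g_0,b_0)+\sigma(1+b+gT)\Big)+\Delta_T. \tag{15}$$

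*Proof.* Fix a reference with TS $(g_0,b_0)$, its seed and $\omega$.

For $\mu=1$, apply Lemma 4 to the times from Lemma 2. The sum of the prices is a function of these times, so its expectation is the same as for the mechanism.

For $\mu=2$, add the transmissions and the losses of the two copies from Lemma 3. The sums cover every interval and satisfy the window bound with $(2g_0,2b_0)$. The expected total loss is twice that of the reference. Apply Lemma 4 with these parameters.

In both cases, average over $\omega$ and the seed, use Lemma 1, and take the infimum over references. $\square$

The mechanism uses neither $g_0$ nor $b_0$, so (15) holds for all benchmarks at once. Tuning it for one benchmark gives the following statement.

**Corollary 1.** Consider disturbances with $\|w(k)\|\le\bar w$ that satisfy Assumptions 1 and 2 ($\mu=1$) or Assumption 1 only ($\mu=2$). Let $g>\mu g_0$, $C>C_\mu:=\mu g/(g-\mu g_0)$ and $\varepsilon>0$. Choose $\Theta\ge\bar\Theta$ and $\lambda^{\mu b_0+1}=C/C_\mu$. Then the mechanism is $(C,\varepsilon)$-competitive whenever
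$$b\ge2+(\mu b_0+1)\,\frac{\big(\ln\frac{Cg\Theta}{C_\mu\varepsilon}\big)^+}{\ln(C/C_\mu)}. \tag{16}$$

*Proof.* We have $\Delta_T=0$, and (16) implies $\lambda^{\mu b_0+1}g\sigma\le\varepsilon$. Divide (15) by $T$ and let $T\to\infty$. $\square$

The plant enters (16) only through $\ln\Theta$. It may be unstable and of any dimension.

**Remark 2.** If the $w(k)$ are conditionally Gaussian with uniformly bounded covariances, then $\Delta_T/(T+1)$ decays exponentially in $\Theta$, uniformly in $T$. A bucket of size $O(b_0\log(1/\varepsilon))$ therefore suffices in this case too.

**Remark 3.** The proof of Theorem 1 uses neither stabilizability nor the optimality of $K$. The bound holds for the loss (2) with any $K$ and any $H>0$. In particular, set points can be appended to the state, with their changes included in $w$.

## 4. Necessary Token Rate and Bucket Size

### 4.1 Preliminaries

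We call $w(k-1)$ the *jump at time $k$*. Each construction below divides the times $k\ge1$ into independent, identically distributed frames of a fixed length $T_0$. The lower bounds hold even if the uninformed controller knows the joint law of $(\omega,w)$.

**Lemma 5.** Let the jump at time $k$ be $\zeta v$, where $v$ is fixed and $\zeta$ is uniform on $[-1,1]$, independent of the seed and of all earlier jumps. If an uninformed controller is silent at time $k$ with probability $\pi$, then $\mathbb E\,\ell(k)\ge\|Kv\|_H^2\,\pi^3/3$.

*Proof.* Condition on the seed and the earlier jumps, and let $\pi'$ be the conditional probability of silence. By (7), silence costs at least $\|Kv\|_H^2(\zeta-z)^2$ for a fixed real $z$. The expectation of $(\zeta-z)^2$ over an event of probability $\pi'$ is at least $\frac12\int_{-\pi'}^{\pi'}t^2\,dt=\pi'^3/3$. Jensen's inequality completes the proof. $\square$

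### 4.2 Token Rate

**Theorem 2.** Let $\rho\ge1$, $C>1$ and $\bar w=1$. Consider either of the following cases:

(i) the class given by Assumptions 1 and 2, with $\rho<C\ln\frac{C}{C-1}$;

(ii) the class given by Assumption 1, with $\rho<2$.

Then there are a plant, a TS $(g_0,b_0)$ with $\rho g_0<1$, and an $\varepsilon>0$ such that no controller with TS $(\rho g_0,b)$ is $(C,\varepsilon)$-competitive, however large $b$ is.

*Proof.* Let $A$, $B$ and $Q$ be the identity matrix and let $R$ be twice the identity. Then $\ell=\|x+2u\|^2$ and $\|Ke\|_H=\|e\|$.

In both cases, the reference will use at most $m_0$ transmissions per frame. We take $T_0>\rho m_0$, $g_0=m_0/T_0$ and $b_0=2m_0$. A window of length $t$ meets at most $t/T_0+2$ frames, so the reference fulfills (5). In the first $f$ frames, a controller with TS $(\rho g_0,b)$ transmits at most $b+\rho m_0f$ times.

*Case (i).* Let $p:=1-1/C$, and choose $\bar X>\ln(1/p)$ and integers $m,M\ge2$. A frame begins with $m$ consecutive rounds. Round $i$ has weight $a_i:=M^{i-m-1}$ and lasts $D_i:=\lceil X_i/a_i\rceil$ steps. The $X_i$ are independent standard exponential variables truncated at $\bar X$, and they form the scenario.

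The jump at the first step of round $i$ is $\sqrt{a_i}\,\zeta_i$, where the $\zeta_i$ are independent and uniform on the unit ball of $\mathbb R^n$. All other jumps are zero. We take $T_0>\sum_i\lceil\bar X/a_i\rceil$, so each frame ends with a quiet part.

The reference uses the actuator of Section 2.3. It transmits at the start of the $\lfloor pm\rfloor$ rounds with the largest $X_i$, and at the first quiet step. Thus $m_0=\lfloor pm\rfloor+1$. It has a loss only in the other rounds, where the expected loss given $\omega$ is at most
$$D_i\sum_{j\le i}a_j\le\frac M{M-1}\Big(X_i+\frac1M\Big).$$
By the law of large numbers, as $m,M\to\infty$ its expected loss per frame is at most
$$m\Big(\int_0^{\ln(1/p)}z e^{-z}\,dz+o(1)\Big)=m\big(1-p+p\ln p+o(1)\big). \tag{17}$$

Now consider an uninformed controller in one round, and drop the index $i$. Condition on the seed and on everything before the round. Let $t=t(\zeta)\le\infty$ be the number of steps for which the controller would stay silent if the round never ended. The variable $X$ is independent of $\zeta$. The controller transmits during the round if $X>at$, and it is silent for the first $\min\{t,D\}$ steps.

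By (7), its loss in the $j$-th of these steps is $a\|\zeta-z_j\|^2$ for a fixed vector $z_j$. Let $\hat z_j$ be a unit vector of which $z_j$ is a multiple. Then
$$\|\zeta-z_j\|^2\ge1-\delta_j,\qquad\delta_j:=1-\|\zeta\|^2+(\hat z_j^T\zeta)^2\ge0,\qquad\mathbb E\,\delta_j=\frac3{n+2}.$$
Since $a\,\mathbb ED\le2$, the expected sum of loss and number of transmissions in the round is at least
$$\mathbb E\big[\min\{at,X\}+\mathbf 1\{X>at\}\big]-\frac6{n+2}\ \ge\ 1-e^{-\bar X}-\frac6{n+2}. \tag{18}$$
The inequality holds because, given $\zeta$, the bracket has mean $1$ if $at<\bar X$ and mean $1-e^{-\bar X}$ otherwise.

Combine (17), (18) and the bound on the number of transmissions, and use $C(1-p)=1$. For $T=fT_0$, this gives
$$J_T-CJ_T^*(g_0,b_0)\ge fm\Big(p\Big(C\ln\frac1p-\rho\Big)-\delta\Big)-b.$$
Here $\delta$ becomes arbitrarily small if we first choose $\bar X$ and then $m$, $M$ and $n$ large. Since $C\ln(1/p)>\rho$, the coefficient of $f$ can be made positive. It does not depend on $b$ or on the controller, which proves the claim.

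*Case (ii).* Let $n=1$, $p\in(1/2,1/\rho)$ and $T_0>m$. Each of the first $m$ steps of a frame has a jump $\pm v_k$ with an independent fair sign. The $v_k$ are independent and uniform on $[0,1]$, and they form the scenario. All other jumps are zero.

The actuator of the reference adds $+v_k$ to its estimate whenever no packet arrives at such a step. Its sensor transmits the state when the sign is negative, at most $\lceil pm\rceil$ times per frame, and once more at step $m+1$. Thus $m_0=\lceil pm\rceil+1$. A loss occurs only if more than $pm$ signs are negative. By Hoeffding's inequality, the expected loss per frame is at most $4m^3e^{-2(p-1/2)^2m}$, which tends to zero as $m\to\infty$.

To an uninformed controller, these jumps are independent and uniform on $[-1,1]$. Its probability of silence, averaged over the jump times of $f$ frames, is at least $1-\rho m_0/m-b/(fm)$. By Lemma 5 and convexity, its long-run loss per frame is at least $m(1-\rho m_0/m)^3/3$. This tends to infinity with $m$, because $\rho m_0/m\to\rho p<1$. A large $m$ proves the claim. $\square$

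**Remark 4.** Since $\ln\frac C{C-1}>\frac2{2C-1}$, case (i) excludes every finite $C$ if $g=g_0$. If $g>g_0$, it excludes every $C\le\frac12\,g/(g-g_0)$. The factor $C_1$ in Corollary 1 is therefore optimal within a factor of two, for every ratio $g/g_0>1$.

### 4.3 Bucket Size

The next bound holds for each individual plant with $K\ne0$. Fix $v$ with $\|v\|=\bar w$ and $Kv\ne0$, and define
$$q_0:=\lceil1/g_0\rceil,\qquad\chi:=\frac{\|Kv\|_H^2}3,\qquad\phi:=\sum_{i=0}^{q_0-1}\frac{\|KA^iv\|_H^2}{\|Kv\|_H^2}\ge1.$$

**Theorem 3.** Let $K\neq0$, $C\ge1$, $\varepsilon>0$ and $\eta\in(0,1-g)$. If a controller with TS $(g,b)$ is $(C,\varepsilon)$-competitive on the class given by Assumptions 1 and 2, then
$$b\ge(1-g-\eta)\,b_0\left(\frac{\ln\frac{\chi}{(q_0+1)\varepsilon}}{\ln(2C\phi/\eta^3)}-1\right). \tag{19}$$

*Proof.* Let $\Lambda:=2C\phi/\eta^3$ and $m:=\lceil b/((1-g-\eta)b_0)\rceil$. A frame consists of $m$ levels of $b_0$ steps each, followed by $q_0b_0$ quiet steps. Its scenario is a height $Y\in\{1,\dots,m\}$ with $\mathbb P(Y\ge j)=\Lambda^{1-j}$. In each level $j\le Y$, every step has a jump $\Lambda^{(j-m)/2}\zeta v$, with independent $\zeta$ uniform on $[-1,1]$. All other jumps are zero.

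Let $t_0$ be the first step of level $Y$. The reference uses the actuator of Section 2.3. It transmits at those times $t_0-q_0,t_0-2q_0,\dots$ that lie in the frame, and at all $b_0$ steps of level $Y$. Its bucket is full before each of the early transmissions, at $t_0$, and at the start of the next frame. Hence it fulfills the TS $(g_0,b_0)$.

Its loss is zero from $t_0$ on. In a level $j<Y$, its error contains only jumps from the last $q_0$ steps, so its expected loss per step is at most $\Lambda^{j-m}\chi\phi$. Its expected loss per frame is therefore at most
$$\sum_{j<m}\Lambda^{-j}\,b_0\,\Lambda^{j-m}\chi\phi\le mb_0\chi\phi\Lambda^{-m}.$$

For the uninformed controller and a step $k$ in level $j$, let $\pi_k$ be the probability of silence given $Y\ge j$. The jumps up to time $k$ have the same law given $Y\ge j$ as given $Y=m$. By causality, $\pi_k$ is also the probability of silence given $Y=m$. Applying (5) on that event shows that the average of $\pi_k$ over the $mb_0$ steps is at least $1-g-b/(mb_0)\ge\eta$.

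Now apply Lemma 5 conditionally on $Y\ge j$. Step $k$ contributes at least $\Lambda^{1-j}\Lambda^{j-m}\chi\pi_k^3$ to the expected loss. By convexity, the expected loss per frame is at least
$$mb_0\chi\Lambda^{1-m}\eta^3=2C\cdot mb_0\chi\phi\Lambda^{-m}.$$
Subtracting $C$ times the loss of the reference and dividing by $T_0=(m+q_0)b_0$ gives $\varepsilon\ge\chi\Lambda^{-m}/(q_0+1)$. Together with $b>(m-1)(1-g-\eta)b_0$, this proves (19). $\square$

**Remark 5.** Fix a plant with $K\ne0$, rates $g>g_0$ and a factor $C>C_1$, and let Assumptions 1 and 2 hold. By (16) and (19), the smallest bucket that permits $(C,\varepsilon)$-competitive control has size of order $b_0\ln(1/\varepsilon)$ as $\varepsilon\to0$. In particular, periodic control at any rate below one, which fulfills a TS of size one, fails to be $(C,\varepsilon)$-competitive once $\varepsilon$ is small.

## 5. Zero-Order Hold Actuator

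### 5.1 Modified Setup

Suppose now that the actuator only holds its last input, as in Jaumann et al. (2019), with initial value zero. Let $(A,B)$ be controllable, and choose a horizon $N\ge n$ with $(N+1)g<1$. Consider the rollout problem
$$\|\xi\|_{P_N}^2:=\min\Big\{\sum_{j=0}^{N-1}\big(\|x_j\|_Q^2+\|u_j\|_R^2\big):\ x_{j+1}=Ax_j+Bu_j,\ x_0=\xi,\ x_N=0\Big\}.$$
Its minimizer is linear in $\xi$, say $u_j=K_j\xi$. Let $\kappa_N\ge1$ be the smallest number with $P_N\le\kappa_NP$.

Applying the gain $K$ for $N-n$ steps and then steering to zero gives
$$\|\xi\|_{P_N}^2\le\|\xi\|_P^2+\|(A+BK)^{N-n}\xi\|_{P_n}^2.$$
Thus $\kappa_N\to1$ exponentially fast. This constant depends only on the plant, the weights and $N$.

The sensor computes the times (9) with a virtual bucket $(g,b)$. It can do so because these times depend only on $w$. With $\xi_i:=e_{\tau_{i-1}}(\tau_i)$, it uses the input
$$u(k)=\sum_{i\ge1:\ 0\le k-\tau_i<N}K_{k-\tau_i}\,\xi_i, \tag{20}$$
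which it transmits whenever the value changes. Each event thus causes a short burst of transmissions.

### 5.2 Performance Guarantee

Let $V_T^*(g_0,b_0)$ be the infimum of the total cost (3) over informed controllers with TS $(g_0,b_0)$. These controllers need not use a zero-order hold.

**Theorem 4.** Suppose that the hypotheses of Theorem 1 hold, that $w$ has finite second moments, and that $(A,B)$ is controllable. Then (20) fulfills the TS $((N+1)g,(N+1)b)$, and its total cost satisfies
$$V_T^{\rm ZOH}\le\kappa_N\Big[\lambda^{\mu b_0+1}\Big(\frac{\mu g}{g-\mu g_0}\,V_T^*(g_0,b_0)+\sigma(1+b+gT)\Big)+\Delta_T\Big].$$

*Proof.* The input changes only at times $\tau_i+j$ with $0\le j\le N$. For each $j$, these times satisfy (5). Summing over $j$ proves the traffic bound.

Both for (20) and for the mechanism of Section 2.3, the trajectory $(x,u)$ is a sum of responses to the blocks $Z_0,\dots,Z_I$. The response to $Z_{i-1}$ is uncontrolled before time $\tau_i$, at which it has reached $\xi_i$. From then on, it follows the rollout solution in the first case and the feedback $K$ in the second.

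Given $\omega$ and the times $\tau_i$, each response is linear in its block. By (S), the blocks are then independent and symmetric. All cross terms in the expected cost therefore vanish.

The uncontrolled parts cost the same in both cases. Including the terminal term, the part from $\tau_i$ on costs exactly $\|\xi_i\|_P^2$ under $K$. Under the rollout solution, it costs at most $\|\xi_i\|_{P_N}^2$, because $\|\cdot\|_P^2$ is the minimal cost-to-go. Hence $V_T^{\rm ZOH}\le\kappa_NV_T$, where $V_T$ is the cost of the mechanism. The claim follows from (3) and (15), since the factor multiplying $J_T^*$ in (15) is at least one. $\square$

## 6. Numerical Example

The numbers in this section are obtained from the formulas above, without simulation. Take $A=B=Q=1$, $R=2$ and $|w|\le1$, so that $\ell=(x+2u)^2$. The benchmark has $g_0=0.01$ and $b_0=3$. The mechanism has $g=0.02$, for which (10) gives $\bar\Theta=40425$.

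Choose $\Theta=\bar\Theta$, $\lambda=2^{1/4}$ and $b=106$. Then $\sigma\approx6.02\cdot10^{-4}$, and the mechanism is $(4,\,2.5\cdot10^{-5})$-competitive under Assumptions 1 and 2. Every four additional tokens halve the additive term.

Suppose that three consecutive set point changes, each uniform on $[-1,1]$, occur every 301 steps. The benchmark transmits at each change and has zero loss. The long-run loss of the mechanism is therefore below $2.5\cdot10^{-5}$ per step, although it does not know the pattern. Under periodic transmission at the same rate $g$ and with the same actuator, a change waits $24.5$ steps on average. The resulting loss is $24.5/301\approx0.081$ per step, more than 3000 times this bound.

## 7. Summary and Outlook

We studied how to save and spend tokens for a linear plant when the disturbances are conditionally independent and symmetric, but otherwise unknown. With a model-based actuator, an exponential token price competes with every informed controller, up to a plant-independent factor and a small additive term. For bounded log-concave disturbances, this requires an arbitrarily small increase in rate and a logarithmically larger bucket, and neither can be dispensed with. Without log-concavity, the critical increase in rate is a factor of two.

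Three questions remain open. Our bounds on the best competitive factor under Assumptions 1 and 2 differ by up to a factor of two. For zero-order hold actuators, we do not know whether the traffic factor $N+1$ can be avoided when the benchmark also uses a zero-order hold. Finally, (7) relies on superposition, so the results do not cover nonlinear plants or state and input constraints.
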